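# Polynomial Optimization Over a Convex Set: The Optimal Exponent in the Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a polynomial of fixed degree $d\ge2$ can be maximized over a convex body in $\mathbb R^n$, given by a membership oracle with known inner and outer balls. He, Li and Zhang reduced this problem to the Euclidean ball, assuming that a Löwner-John ellipsoid is available, and lost a factor of order $n^d$ in the relative approximation ratio. We give a deterministic polynomial-time reduction that needs no such ellipsoid and loses only $O(n^{d/2})$. The exponent $d/2$ is optimal among randomized algorithms making polynomially many queries, even with unlimited computation between queries.

With known algorithms for the ball, the reduction improves the polynomial-time ratio from $\Omega(n^{-(3d-2)/2})$ to $\Omega(n^{-(d-1)})$. For $d\ge3$, we prove that a deterministic polynomial-time algorithm can improve the exponent $d-1$ if and only if one can improve the exponent $(d-2)/2$ for maximizing multilinear forms over spheres.

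We also study the quantity $\theta(m,n)$ of He, Li and Zhang, which measures how well symmetric convex bodies are approximated by intersections of $m$ co-centered ellipsoids. We determine it within a factor $O(\sqrt{\log n})$ for all $m$, and within a constant factor for polynomially bounded $m$. We show that it governs the trade-off between queries and approximation ratio.

**Keywords:** polynomial optimization, approximation algorithm, oracle complexity, ellipsoid method, Löwner-John ellipsoid.

**Mathematics Subject Classification:** 90C26, 90C60, 68W25, 52A27, 15A69.

# 1 Introduction

This paper concerns the model

$$(G)\qquad \max\ p(x)\quad\text{s.t.}\quad x\in S,$$

where $p$ is a polynomial of degree at most $d$, not necessarily homogeneous, and $S\subseteq\mathbb R^n$ is a convex body. The quality of a feasible point is measured against the range of $p$ on $S$. Already for quadratic programming over a polytope, constant ratios are out of reach under standard complexity assumptions [5], and the classical guarantee has order $n^{-2}$ [21].

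For the Euclidean ball, He, Li and Zhang [11] obtained the ratio $\Omega(n^{-(d-2)/2})$ for homogeneous objectives. So [18] improved it to $\Omega((\log n/n)^{(d-2)/2})$. The exponent $(d-2)/2$ is reported in [19] as the best known for general tensors, although it has been improved for sums of even powers of linear forms [13].

General convex sets were treated by He, Li and Zhang in [12]. They replace $S$ by an inscribed ellipsoid whose $n$-fold dilation contains $S$, at a cost of order $n^d$. The resulting ratio is $\Omega(n^{-(3d-2)/2})$, provided that the ellipsoid can be computed. They also proposed using an intersection of $m$ ellipsoids, and asked for the approximation factor $\theta(m,n)$ that such intersections can guarantee. Two questions are thus left open: how much must be lost in passing from the ball to a general convex set, and can several ellipsoids reduce the loss?

We answer both, up to logarithmic factors, for sets given by a membership oracle. The degree $d\ge2$ is fixed in the first three statements below.

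1. **The loss has exponent $d/2$.** An algorithm with ratio $\alpha$ for homogeneous polynomials on the ball yields relative ratio $\Omega(\alpha n^{-d/2})$ on every convex body, with polynomial overhead (Theorem 3.2). No algorithm making $N$ queries has a ratio better than $O((\log N/n)^{d/2})$ (Theorem 4.1).

2. **Polynomial time.** The ratio $\Omega(n^{-(d-1)})$ is attainable in deterministic polynomial time (Corollary 3.3). For quadratics on any body, and for cubics on bodies symmetric about the origin, we obtain $\Omega(1/n)$. This is optimal in the oracle model up to a factor $O(\log n)$.

3. **The remaining gap comes from the ball.** For $d\ge3$ and deterministic polynomial-time algorithms, improving the exponent $d-1$ for convex bodies is equivalent to improving the exponent $(d-2)/2$ for multilinear forms over spheres (Theorem 4.3).

4. **Several ellipsoids.** The quantity $\theta(m,n)$ is determined by an extremal problem on almost biorthogonal vectors (Theorem 5.1). In particular, $\theta(m,n)=\Theta(\sqrt n)$ for polynomially bounded $m$ (Corollary 5.2). The same extremal problem controls the ratio attainable with a given number of queries (Theorem 5.5 and Corollary 5.6).

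The following table collects the exponents $\gamma$ in ratios of the form $n^{-\gamma}$.

| Setting | General $S$ | $S=-S$ |
|---|---|---|
| Polynomial time, given a Löwner-John ellipsoid [12] | $(3d-2)/2$ | $d-1$ |
| Polynomial time, membership oracle (this paper) | $d-1$ | $2\lfloor d/2\rfloor-1$ |
| Polynomially many queries, unlimited computation (this paper, optimal) | $d/2$ | $\lfloor d/2\rfloor$ |

For general $S$ and $d\ge3$ we do not reach the exponent $d/2$ in polynomial time, since our algorithm would have to solve NP-hard subproblems on the ball within a constant factor.

The reduction rests on two observations. First, the range of $p$ on $S$ is controlled by its homogeneous parts on the symmetric set $S-S$, so asymmetry costs only a constant. Second, there is no need to find an ellipsoid contained in $S-S$. We keep an ellipsoid that contains it, and test only the point that the ball algorithm returns. Either a suitable multiple of that point lies in $S-S$, or the ellipsoid can be made smaller.

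Several ingredients come from earlier work. The ellipsoid update is a parallel cut [10, 20], and the practice of cutting only when a candidate solution fails appears in [8]. The proof of Theorem 4.1 adapts the hidden-direction argument of Brieden et al. [7] for the diameter, and for even $d$ it is essentially theirs. Quadratic forms over convex sets given by oracles were studied in [6]. Approximation by random polytopes [17] suggests another route to the exponent $d-1$, but that route makes no use of a better algorithm for the ball.

The upper estimate for $\theta(m,n)$ in Corollary 5.2 also follows from Barvinok's theorem on polytopes [3]. Related lower bounds, of order at most $\sqrt{n/\log m}$, can be found in [4, 16], and almost orthogonal vectors are used for non-symmetric bodies in [14]. Our estimates for the extremal problem are those of Alon [1] and DeVore [9]. The elimination argument in Section 5 is in the spirit of the halving algorithm [15].

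Section 2 fixes the model, and Section 3 presents the reduction. Section 4 establishes the two limits on approximation. Section 5 treats co-centered ellipsoids and larger query budgets.

# 2 Notations and Models

We write $\|\cdot\|$ for the Euclidean norm and $B$ for the Euclidean unit ball, and we assume $n\ge3$. The set $S$ is convex and compact. An algorithm may ask whether a point belongs to $S$, and it is given numbers $0<r\le R$ with

$$rB\subseteq S\subseteq RB.$$

Thus a known interior point has been placed at the origin. *Polynomial* means polynomial in $n$ and $\log(2R/r)$. We count arithmetic operations on real numbers, and treat square roots and singular value decompositions as polynomial-time operations.

The objective is given explicitly. After subtracting a constant, we write

$$p=f_1+f_2+\dots+f_d,$$

where $f_k$ is a *form* (a homogeneous polynomial) of degree $k$. Let $v_{\max}$ and $v_{\min}$ be the maximum and minimum of $p$ on $S$. Then $v_{\min}\le0\le v_{\max}$.

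**Definition 2.1** An algorithm has *relative approximation ratio* $\tau\in(0,1]$ if, on every instance, it returns $x\in S$ with

$$p(x)-v_{\min}\ge\tau\,(v_{\max}-v_{\min}).$$

A randomized algorithm must do so with probability at least $2/3$.

**Definition 2.2** A *ball solver of ratio $\alpha$* takes a form $f$ of degree $k\le d$ and returns a unit vector $u$ with $|f(u)|\ge\alpha\max_B|f|$.

A ball solver makes no queries about $S$. We may therefore take $\alpha=1$ when only queries are counted.

An algorithm for multilinear forms over unit spheres gives a ball solver with the same ratio, up to a factor depending on $d$. Indeed, if $F$ is the symmetric multilinear form of $f$ and the $\xi_i$ are independent uniform signs, then

$$k!\,F(u^1,\dots,u^k)=\mathbb E\Big[\xi_1\cdots\xi_k\,f\Big(\sum_i\xi_iu^i\Big)\Big],$$

and one can enumerate the signs. In particular, for fixed $d\ge2$, the algorithm of [18] gives a deterministic polynomial-time ball solver with

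$$\alpha=\Omega\big((\log n/n)^{(d-2)/2}\big).\tag{1}$$

Finally, put

$$D:=S-S,\qquad \|f\|_D:=\max_{x\in D}|f(x)|,\qquad \kappa:=(6e)^2.$$

The set $D$ is symmetric, contains $S$, and satisfies $2rB\subseteq D\subseteq2RB$. Consequently,

$$v_{\max}-v_{\min}\le2\sum_{k=1}^d\|f_k\|_D.\tag{2}$$

# 3 Polynomial Optimization over a General Convex Set

The algorithm accesses $S$ through one subroutine. For $z\ne0$, a *chord test* in direction $z$ returns $a,b\in S$, a number $s>0$ and a vector $y$ such that

$$a-b=sz,\qquad |y^Tx|\le1\ \ \text{for all }x\in D,\qquad s\,y^Tz\ge\tfrac12.\tag{3}$$

The vector $y$ certifies that no parallel chord is more than twice as long as $[a,b]$. We implement the test in Section 3.1. We also use the grid

$$G(a,b):=\Big\{\frac{ia+jb}{2d}\ \Big|\ i,j=0,1,\dots,d\Big\},$$

which lies in $S$ because $0,a,b\in S$.

**Algorithm 3.1**

*Input:* a polynomial $p=f_1+\dots+f_d$, a membership oracle for $S$, the radii $r,R$, and a ball solver.

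For each $k=1,\dots,d$, carry out the following steps.

1. Set $A=2R\,I$.
2. Apply the ball solver to $v\mapsto f_k(Av)$, and let $u$ be its output.
3. Perform a chord test in direction $z=Au$, obtaining $a,b,s,y$.
4. If $s\ge1/(4\sqrt n)$, set $G_k=G(a,b)$ and go to the next $k$. Otherwise set
$$w=\frac{A^Ty}{\|A^Ty\|},\qquad A\leftarrow\sqrt{1+\frac3{4n}}\ A\Big(I-\frac12ww^T\Big),$$
and return to Step 2.

*Output:* a maximizer of $p$ on $G_1\cup\dots\cup G_d$.

**Theorem 3.2** *With a ball solver of ratio $\alpha$, Algorithm 3.1 has relative approximation ratio*

$$\tau=\frac{\alpha}{2d\,(4\kappa\sqrt n)^d}.$$

*It calls the ball solver at most $d(1+4n\ln(R/r))$ times. For fixed $d$, it uses polynomially many queries and other operations.*

**Corollary 3.3** *Fix $d\ge2$.*

1. *A deterministic algorithm with polynomially many queries and unlimited computation attains relative ratio $\Omega(n^{-d/2})$.*
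2. *A deterministic polynomial-time algorithm attains relative ratio $\Omega\big(n^{-(d-1)}(\log n)^{(d-2)/2}\big)$.*
3. *If $S=-S$, both statements hold with $d$ replaced by $2\lfloor d/2\rfloor$ in the ratios.*

### 3.1 The chord test

We use the following consequence of [10, Section 4.3]. Suppose that a convex body lies between known balls centered at the origin, and that membership can be decided up to any prescribed boundary tolerance. Then a linear function with a unit coefficient vector can be maximized over it within additive error $\delta$. The time is polynomial in the dimension, the logarithms of the radii, and $\log(1/\delta)$. The cited result returns a nearly feasible point, and a slight contraction toward the origin makes it feasible.

**Lemma 3.4** *A chord test can be performed deterministically with polynomially many queries and operations.*

*Proof.* Rescale so that $r=1$ and $\|z\|=1$. Let $s^*=\max\{s\mid sz\in D\}$, so that $2\le s^*\le2R$. The convex body

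$$\{(b,s)\in\mathbb R^{n+1}\mid b\in S,\ b+sz\in S\}$$

lies between the balls of radii $1/2$ and $3R$, and membership in it takes two queries. Maximizing $s$ gives $b\in S$ and $a=b+sz\in S$ with $s\ge3s^*/4$.

The polar body

$$D^\circ=\Big\{y\ \Big|\ \max_{x\in S}y^Tx-\min_{x\in S}y^Tx\le1\Big\}$$

lies between the balls of radii $1/(2R)$ and $1/2$. Approximate membership in it takes two linear optimizations over $S$. Since $\max_{y\in D^\circ}y^Tz=1/s^*$, we can find $y\in D^\circ$ with $y^Tz\ge3/(4s^*)$. Then $s\,y^Tz\ge9/16$. $\square$

### 3.2 Returning a feasible solution

The next lemma deals with the inhomogeneity of $p$ and the asymmetry of $S$ together.

**Lemma 3.5** *Let $a,b\in S$, and suppose that $p(x)\ge p(g)$ for all $g\in G(a,b)$. Then*

$$|f_k(a-b)|\le\kappa^d\,(p(x)-v_{\min}),\qquad k=1,\dots,d.$$

*Proof.* Put $\omega=p(x)-v_{\min}$ and $q(\lambda,\mu)=p(\lambda a+\mu b)$. The values of $p$ on $G(a,b)$ lie in an interval of length $\omega$ that contains $p(0)=0$. Hence $|q(i/2d,j/2d)|\le\omega$ for $0\le i,j\le d$.

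Let $\ell_0,\dots,\ell_d$ be the Lagrange basis for the nodes $i/(2d)$. For complex $\zeta$ with $|\zeta|=1$,

$$\sum_{i=0}^d|\ell_i(\zeta)|\le\sum_{i=0}^d\frac{(3/2)^d(2d)^d}{i!\,(d-i)!}=\frac{(6d)^d}{d!}\le(6e)^d.$$

Interpolating in both variables gives $|q(\zeta,-\zeta)|\le\kappa^d\omega$ on the unit circle. Since $q(\zeta,-\zeta)=\sum_k\zeta^kf_k(a-b)$, Cauchy's coefficient estimate completes the proof. $\square$

### 3.3 Analysis of the algorithm

*Proof of Theorem 3.2.* Fix $k$. We claim that the ellipsoid $AB$ always contains $D$. This is true at Step 1.

Suppose that Step 4 updates $A$. By (3),

$$\|A^Ty\|\ge y^TAu\ge\frac1{2s}>2\sqrt n.$$

Every $x\in D$ can be written as $x=Av$ with $\|v\|\le1$, and $|y^Tx|\le1$ gives $|w^Tv|\le1/(2\sqrt n)$. Therefore

$$\Big\|\Big(I-\frac12ww^T\Big)^{-1}v\Big\|^2=\|v\|^2+3(w^Tv)^2\le1+\frac3{4n}.$$

Thus $x$ belongs to the updated ellipsoid, which proves the claim.

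Each update multiplies the volume of the ellipsoid by

$$\frac12\Big(1+\frac3{4n}\Big)^{n/2}\le\frac{e^{3/8}}2<\frac34.$$

The first ellipsoid is $2RB$, and every ellipsoid contains $2rB$. Hence there are at most $4n\ln(R/r)$ updates. Together with Lemma 3.4, this gives the complexity bounds.

When the loop for $k$ ends, the inclusion $D\subseteq AB$ gives

$$|f_k(a-b)|=s^k|f_k(Au)|\ge(4\sqrt n)^{-k}\,\alpha\,\|f_k\|_D.$$

By Lemma 3.5, the output $x$ satisfies

$$\|f_k\|_D\le\alpha^{-1}\kappa^d(4\sqrt n)^k\,(p(x)-v_{\min}).\tag{4}$$

Summing over $k$ and using (2) proves the theorem. $\square$

*Proof of Corollary 3.3.* The first statement follows by taking $\alpha=1$, and the second by using (1).

If $S=-S$, run the algorithm for even $k$ only. For $z\in S$,

$$p(z)=2\sum_{k\text{ even}}f_k(z)-p(-z)\le2\sum_{k\text{ even}}\|f_k\|_D-v_{\min}.$$

The output has $p(x)\ge p(0)=0$, so

$$v_{\max}-v_{\min}\le2\sum_{k\text{ even}}\|f_k\|_D+2(p(x)-v_{\min}).$$

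Now apply (4), noting that only forms of degree at most $2\lfloor d/2\rfloor$ are passed to the ball solver. $\square$

# 4 Limits of Approximation

### 4.1 A bound on the ratio in terms of queries

**Theorem 4.1** *Fix $d\ge2$. Suppose that a randomized algorithm makes at most $N\ge2$ queries and has relative ratio $\tau$ for all polynomials of degree at most $d$ and all convex bodies with $B\subseteq S\subseteq\sqrt nB$. Then*

$$\tau\le C_d\Big(\frac{\ln N}n\Big)^{d/2}.$$

*If the guarantee is required only when $S=-S$, the same bound holds with exponent $\lfloor d/2\rfloor$.*

For polynomial $N$, this matches Corollary 3.3 up to a power of $\log n$. In particular, the exponent of the loss in Theorem 3.2 cannot be reduced, even with an exact ball solver.

We need a form that is large in many well-spread directions.

**Lemma 4.2** *For each $d\ge2$ there are constants $c,C>0$ with the following property. For every $n\ge3$ there are a symmetric $d$-linear form $F$ on $\mathbb R^n$, bounded in absolute value by $1$ on unit vectors, and a random vector $u\in B$, such that $F(u,\dots,u)\ge c$ and*

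$$\Pr\big\{|y^Tu|>\lambda\|y\|/\sqrt n\big\}\le Ce^{-c\lambda^2}\qquad\text{for all }y\in\mathbb R^n,\ \lambda>0.$$

*Proof.* A uniform unit vector $a\in\mathbb R^m$ satisfies

$$\Pr\{|w^Ta|>s\|w\|\}\le2e^{-ms^2/2}.\tag{5}$$

For even $d$, take the symmetric form associated with $\|x\|^d$, and let $u$ be uniform on the sphere.

For odd $d$, put $m=\lfloor n/3\rfloor$. There is an $m\times m\times m$ array of signs whose trilinear form is $O(\sqrt m)$ on unit vectors. This follows by choosing the signs at random and applying Hoeffding's inequality on a product of three $1/6$-nets. After scaling, we obtain a bilinear map $W:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ with

$$\|W(a,b)\|\le\|a\|\|b\|,\qquad \mathbb E\|W(a,b)\|^2\ge c_0.$$

Here the expectation is over independent uniform unit vectors, and $c_0>0$ is absolute. The event $\|W(a,b)\|^2\ge c_0/2$ has probability at least $c_0/2$. Condition on it, and set

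$$u=\frac1{\sqrt3}\big(a,\,b,\,W(a,b)\big),$$

padded with zeros if necessary.

Let $F$ be the symmetric form associated with

$$(x^3)^TW(x^1,x^2)\,\|x\|^{d-3},$$

where $x^1,x^2,x^3$ are the first three blocks of $m$ coordinates. It is the symmetrization of a multilinear form bounded by $1$ on unit vectors. Since $2/3\le\|u\|^2\le1$, the value $F(u,\dots,u)$ is bounded below by a positive constant.

Finally, $y^Tu$ is a sum of three terms. Before conditioning, each obeys a bound of the form (5); for the third term, fix $a$ first. Conditioning multiplies probabilities by at most $2/c_0$. $\square$

*Proof of Theorem 4.1.* Take $F$ and $u$ from Lemma 4.2, and let $p(x)=F(x,\dots,x)$. Choose $L=c'\sqrt{n/\ln N}\le\sqrt n$, with $c'>0$ depending only on $d$, so that

$$\Pr\{L|y^Tu|>\|y\|\}\le\frac1{4(N+1)}\qquad\text{for every }y.$$

Let $S_u=\operatorname{conv}(B\cup\{Lu\})$. If $x\in S_u\setminus B$, then $\|x\|^2\le\max\{\|x\|,Lx^Tu\}$, and hence

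$$Lx^Tu>\|x\|.\tag{6}$$

Fix the random choices of the algorithm and run it on $B$. Its queries and output form a list of at most $N+1$ points, independent of $u$. With probability at least $3/4$, none of them lies in $S_u\setminus B$. In that event the run on $S_u$ is identical, and a feasible output must lie in $B$.

The algorithm succeeds on $S_u$ with probability at least $2/3$. Hence, for some $u$, a point $x\in B$ has relative ratio $\tau$ on $S_u$.

For this instance, $p(x)\le1$ and $v_{\max}\ge cL^d$. Every point of $S_u$ has the form $b+tu$ with $b\in B$ and $t\ge0$. Expanding the multilinear form gives

$$p(b+tu)\ge ct^d-\big((1+t)^d-t^d\big)\ge-C',$$

where $C'$ depends only on $d$. Thus $-C'\le v_{\min}\le0$, and $\tau\le(1+C')/(cL^d)$.

For symmetric sets, apply the same argument to $\operatorname{conv}(B\cup\{\pm Lu\})$ and $p(x)=\|x\|^{2\lfloor d/2\rfloor}$, with $u$ uniform on the sphere. $\square$

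### 4.2 A converse reduction

For a $d$-linear form $T$, let $\|T\|$ be its maximum over unit vectors.

**Theorem 4.3** *Fix $d\ge3$. The following statements are equivalent.*

1. *For some $\eta>0$, a deterministic polynomial-time oracle algorithm has relative ratio $\Omega(n^{-(d-1)+\eta})$ for Problem $(G)$.*
2. *For some $\eta'>0$, a deterministic polynomial-time algorithm finds, for every $d$-linear form $T$ on $\mathbb R^n$, unit vectors of value $\Omega(n^{-(d-2)/2+\eta'})\,\|T\|$.*

*Proof.* Assume the second statement. A multilinear form of lower order can be padded to order $d$ by multiplying it by the first coordinates of additional vectors. We therefore have a ball solver of ratio $\Omega(n^{-(d-2)/2+\eta'})$, and Theorem 3.2 gives the first statement with $\eta=\eta'$.

Now assume the first statement, where we may take $\eta\le1$. We prove the second with $\eta'=\eta/(2d)$.

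*The algorithm.* Given $T\ne0$, consider $p(x^1,\dots,x^d)=T(x^1,\dots,x^d)$ on $\mathbb R^{dn}$. Run the assumed algorithm on the product $B^d$ of $d$ unit balls, with $r=1/\sqrt n$ and $R=\sqrt{dn}$.

Let $H\subseteq\mathbb R^n$ consist of the standard basis and the normalized nonzero blocks of all queries and of the output. Fill any $d-2$ arguments of $T$ with vectors of $H$, and optimize the other two by a singular value decomposition. Return the best solution over all these choices. This takes polynomial time.

*Bounds on mixed values.* For the analysis, normalize $T$ so that $\|T\|=T(u^1,\dots,u^d)=1$, where the $u^i$ are unit vectors. Write the value returned as

$$V=a\,n^{-(d-2)/2}.$$

Let $\beta_k$ be the largest absolute value of $T$ when $k$ arguments are the corresponding $u^i$ and the others lie in $H$. Clearly $\beta_0,\beta_1,\beta_2\le V$. For $k\ge2$, expanding $k-2$ of the $u^i$ in the standard basis gives

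$$\beta_k\le n^{(k-2)/2}V=a\,n^{-(d-k)/2}.\tag{7}$$

Taking $k=d$ shows that $a\ge1$. If $a\ge\sqrt n$ we are done, so assume $a<\sqrt n$ and put $L=\sqrt n/a$.

By optimality, fixing all arguments except the $i$-th at the $u^j$ leaves the linear function $h\mapsto h^Tu^i$. Hence (7) with $k=d-1$ gives

$$L|h^Tu^i|\le1\qquad\text{for all }h\in H\text{ and all }i.\tag{8}$$

*A second body consistent with the run.* Put $u=(u^1,\dots,u^d)$ and

$$S_0=\big(\operatorname{conv}(H\cup-H)\big)^d,\qquad S=\operatorname{conv}(S_0\cup\{Lu\}).$$

This body lies between the balls of radii $r$ and $R$. Every query answered positively, and the output $x$, belongs to $S_0$.

A query answered negatively has a block of norm greater than $1$, say the $i$-th. If the query belonged to $S$, that block would lie in $\operatorname{conv}(B\cup\{Lu^i\})\setminus B$, and (6) would contradict (8).

Thus all answers are also correct for $S$. Since the algorithm is deterministic, $x$ satisfies its guarantee on $S$.

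*The range of $p$ on $S$.* We have $p(x)\le V$ and $v_{\max}\ge L^d$. Put $\sigma=a\,n^{-(d-2)/(2d)}$. The bounds above imply that $\beta_k\le\sigma^{d-k}$ for $0\le k<d$, and that $V\le\sigma^d$. Every point of $S$ is $b+tu$ with $b\in S_0$ and $t\ge0$, and

$$p(b+tu)\ge t^d-\sum_{k<d}\binom dk t^k\sigma^{d-k}\ge-C_d\,\sigma^d.$$

It follows that

$$\Omega\big((dn)^{-(d-1)+\eta}\big)\le\frac{p(x)-v_{\min}}{v_{\max}-v_{\min}}\le\frac{(1+C_d)\sigma^d}{L^d}=(1+C_d)\,a^{2d}\,n^{-(d-1)}.$$

Hence $a=\Omega(n^{\eta/(2d)})$, as required. $\square$

# 5 Co-Centered Ellipsoids and Larger Query Budgets

As in [12], let $\mathcal E_{m,n}$ be the family of sets

$$\{x\in\mathbb R^n\mid x^TQ_lx\le1,\ l=1,\dots,m\},\qquad Q_l\succeq0,\quad\sum_lQ_l\succ0.$$

Let $\theta(m,n)$ be the infimum of all $t$ such that every convex body $K=-K$ satisfies $E\subseteq K\subseteq tE$ for some $E\in\mathcal E_{m,n}$. It is nonincreasing in $m$, and John's theorem gives $\theta(1,n)=\sqrt n$.

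For $t>1$, let $M(n,t)$ be the largest number of pairs $(x^i,y^i)$ of vectors in $\mathbb R^n$ with

$$(x^i)^Ty^i\ge t,\qquad|(x^i)^Ty^j|\le1\quad(i\ne j).\tag{9}$$

By scaling each $x^i$ down, we may assume equality in the first condition. Lemma 5.3 below shows that $M(n,t)$ is finite.

**Theorem 5.1** *Let $t>1$.*

1. *If $m\ge1+2n\,M(n,t)\ln(4t+1)$, then $\theta(m,n)\le2t$. The matrices $Q_l$ can be taken to have rank one.*
2. *If a positive integer $M\le M(n,t)$ satisfies $mn^2\log_2(M+1)<M$, then $\theta(m,n)\ge t$.*

**Corollary 5.2** *There are absolute constants $c,C>0$ such that, for $n\le m\le e^n$,*

$$c\max\Big\{\sqrt{\frac n{\ln m}},\ \frac{\sqrt n\,\ln n}{\ln m}\Big\}\le\theta(m,n)\le C\sqrt{\frac n{\ln m}\ln\frac{2n}{\ln m}}.$$

*In particular, $\theta(m,n)=\Theta(\sqrt n)$ for $1\le m\le n^k$ with $k$ fixed, and $\theta(m,n)=\Theta(1)$ for $m\ge e^n$.*

Thus, in the worst case, polynomially many ellipsoids improve on one ellipsoid by only a constant factor.

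### 5.1 Two lemmas

We include the short proofs of the following estimates, which come from [1, 9].

**Lemma 5.3** *The number $M(n,t)$ is finite for every $t>1$. Moreover:*

1. *$M(n,\sqrt{4en/k})\le2(2en/k)^k$ for integers $1\le k\le n$;*
2. *$M(n,t)\ge\lfloor e^{n/(4t^2)}\rfloor$;*
3. *$M(n,q/k)\ge q^{k+1}$ for primes $q\le\sqrt n$ and integers $1\le k<q$.*

*Proof.* Given $M$ pairs satisfying (9) with equality on the diagonal, let $W_{ij}=((x^i)^Ty^j/t)^k$. This matrix has rank at most $\rho=\binom{n+k-1}k$. The inequality $(\operatorname{tr}W)^2\le\operatorname{rank}(W)\sum_{i,j}W_{ij}^2$ gives

$$M\le\rho\,(1+Mt^{-2k}).$$

So $M\le2\rho$ whenever $t^{2k}\ge2\rho$. This holds for all large $k$, which proves finiteness. For $k\le n$ we have $\rho\le(2en/k)^k$, which gives the first estimate.

For the second, take $M\le e^{n/(4t^2)}$ independent uniform sign vectors $y^i$, and put $x^i=ty^i/n$. By Hoeffding's inequality, (9) fails with probability at most $M(M-1)e^{-n/(2t^2)}<1$.

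For the third, consider the graphs in $\mathbb F_q^2$ of the $q^{k+1}$ polynomials of degree at most $k$. Each has $q$ points, and two of them share at most $k$ points. Take $x^i=y^i$ to be their indicator vectors divided by $\sqrt k$. $\square$

**Lemma 5.4** *Let $Z\subseteq\mathbb R^n\setminus\{0\}$ be finite and nonempty, and let $M=M(n,t)$. There is $z\in Z$ such that every $y$ with $y^Tz\ge2t$ satisfies $|y^Tz'|>2$ for at least $|Z|/(2M)$ points $z'\in Z$.*

*Proof.* Otherwise, for each $z\in Z$ choose $y_z$ with $y_z^Tz\ge2t$ such that $|y_z^Tz'|>2$ for fewer than $|Z|/(2M)$ points $z'$. The point $z$ is one of these.

Join distinct $z,z'$ if $|y_z^Tz'|>2$ or $|y_{z'}^Tz|>2$. This graph has average degree less than $|Z|/M-2$. By Turán's theorem, it has an independent set of more than $M$ vertices. The corresponding pairs $(z,y_z/2)$ satisfy (9), a contradiction. $\square$

### 5.2 Estimating $\theta(m,n)$

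*Proof of Theorem 5.1.* For the first statement, let $M=M(n,t)$, and let $\|\cdot\|_K$ be the norm whose unit ball is $K$. Choose a maximal $1$-separated subset $Z$ of $\{z\mid\|z\|_K=2t\}$, with distances measured in this norm. A volume comparison gives $|Z|\le(4t+1)^n$.

Apply Lemma 5.4 to the remaining points of $Z$. For the point $z$ that it provides, choose a supporting functional $y$ with $y^Tz=2t$ and $|y^Tx|\le1$ on $K$. Delete every $z'$ with $|y^Tz'|>2$, and repeat. All points are deleted within $1+2M\ln|Z|$ rounds.

Let $P\supseteq K$ be the intersection of the chosen slabs $|y^Tx|\le1$. If $\|x\|_K=2t$, then $x$ is within distance $1$ of a deleted point, so $x\notin P$. By convexity, $P\subseteq2tK$. Thus $E=P/(2t)$ has the required properties.

For the second statement, take $M$ pairs satisfying (9), and let $\rho=\max_i\|x^i\|$. For $J\subseteq\{1,\dots,M\}$, define

$$K_J=\{x\in\rho B\mid|x^Ty^j|\le1\text{ for all }j\in J\}.$$

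Then $\|x^i\|_{K_J}\ge t$ for $i\in J$, and $\|x^i\|_{K_J}\le1$ for $i\notin J$.

Suppose that $\theta(m,n)<t$. For every $J$ there are $E\in\mathcal E_{m,n}$ and $s<t$ with $E\subseteq K_J\subseteq sE$. The matrices defining $E$ then determine $J$, because

$$J=\bigcup_{l=1}^m\{i\mid(x^i)^TQ_lx^i\ge t^2\}.$$

The equations $(x^i)^TQx^i=t^2$ define $M$ hyperplanes in the space of symmetric matrices, whose dimension is at most $n^2$. They cut it into at most $(M+1)^{n^2}$ open cells. Scaling a matrix $Q$ up slightly moves it into an open cell without changing the set $\{i\mid(x^i)^TQx^i\ge t^2\}$. Hence $2^M\le(M+1)^{mn^2}$, contrary to the hypothesis. $\square$

*Proof of Corollary 5.2.* Since $m\ge n$, the integer $M=m^8$ satisfies $mn^2\log_2(M+1)<M$. By Lemma 5.3, we have $M(n,t)\ge m^8$ for each of the choices

$$t=\sqrt{\frac n{32\ln m}},\qquad t=\frac q{\lceil8\ln m/\ln q\rceil},$$

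provided that $t>1$. Here $q$ is a prime between $\sqrt n/2$ and $\sqrt n$. Theorem 5.1 gives the lower bound. The cases $t\le1$ and $n=3$ follow from $\theta\ge1$.

For the upper bound, put $\lambda=\ln m$ and $\Lambda=\ln(2n/\lambda)\ge\ln2$. Let $k=\lfloor c_1\lambda/\Lambda\rfloor$, where $c_1$ is a sufficiently small absolute constant. If $\lambda\ge C_1\ln n$ with $C_1$ sufficiently large, then $1\le k\le n$ and

$$k\ln\frac{2en}k\le\frac{c_1\lambda}\Lambda\Big(\Lambda+1+\ln\frac\Lambda{c_1}\Big)\le\frac\lambda2.$$

For $t=\sqrt{4en/k}$, Lemma 5.3 gives $M(n,t)\le2\sqrt m$. The first part of Theorem 5.1 therefore applies and yields $\theta(m,n)=O(\sqrt{n\Lambda/\lambda})$. If $\lambda<C_1\ln n$, John's bound $\sqrt n$ suffices.

The final assertions follow by monotonicity. $\square$

### 5.3 Queries versus approximation ratio

An algorithm with a membership oracle is not handed the ellipsoids in the definition of $\theta(m,n)$. Nevertheless, it can obtain the ratio that they would provide. In this subsection $d$ need not be fixed, and computation between queries is unlimited.

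**Theorem 5.5** *Let $t>1$ and $d\ge1$.*

1. *A deterministic algorithm making $M(n,t)\cdot\operatorname{poly}(n,d,\log(2R/r))$ queries has relative ratio $(4\kappa t)^{-d}/(4d)$.*
2. *If $4(N+1)\le M(n,t)$, every randomized algorithm making at most $N$ queries has relative ratio at most $16(N+1)\,t^{-d}$, even on bodies with $B\subseteq S\subseteq t\sqrt nB$.*

*Proof.* For the first statement, let $Z$ be a $\delta$-net of $2RB$, where $\delta=(r/d)(r/R)^d$ and $|Z|\le(1+4R/\delta)^n$. Fix $k$ with $f_k\ne0$.

By Banach's theorem [2], the symmetric multilinear form of $f_k$ has norm $\max_B|f_k|$. Hence $f_k$ has Lipschitz constant at most $k(2R)^{k-1}\max_B|f_k|$ on $2RB$. Also $\|f_k\|_D\ge(2r)^k\max_B|f_k|$. A net point $z^*$ nearest to a maximizer of $|f_k|$ on $D$ therefore satisfies

$$z^*\in2D,\qquad|f_k(z^*)|\ge\tfrac12\|f_k\|_D.$$

Discard the origin from $Z$, order the remaining points by decreasing $|f_k|$, and let $Z_j$ consist of the first $j$.

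Define *trial $j$* as follows. Choose a point $z$ by applying Lemma 5.4 to the remaining points of $Z_j$, and perform a chord test in direction $z$. If $s\ge1/(4t)$, the trial succeeds. Otherwise (3) gives $y^Tz>2t$; delete all $z'$ with $|y^Tz'|>2$ and repeat. The trial fails when no points remain.

A trial uses at most $1+2M(n,t)\ln|Z|$ chord tests. No point of $2D$ is ever deleted, so trial $j$ succeeds whenever $z^*\in Z_j$. In particular, trial $|Z|$ succeeds, while trial $0$ fails.

Bisection finds, in $O(\log|Z|)$ trials, an index $j$ such that trial $j-1$ fails and trial $j$ succeeds. Then $z^*\notin Z_{j-1}$, so every $z\in Z_j$ has $|f_k(z)|\ge|f_k(z^*)|$. The successful chord satisfies

$$|f_k(a-b)|\ge\tfrac12(4t)^{-k}\|f_k\|_D.$$

Do this for each $k$ and return the best point of the resulting grids. Lemma 3.5 and (2) give the stated ratio.

For the second statement, take $M=4(N+1)$ pairs satisfying (9) with equality on the diagonal. Let $K$ be the body $K_J$ from Section 5.2 with $J=\{1,\dots,M\}$. Then $x^i\in tK$ for all $i$. By John's theorem, we may change coordinates so that $B\subseteq K\subseteq\sqrt nB$, transforming the $y^i$ so as to preserve (9). Put

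$$S_0=\{x\in t\sqrt nB\mid-1\le x^Ty^j\le1\text{ for all }j\},\qquad p(x)=\sum_{j=1}^M(x^Ty^j)^d.$$

Let $S_i$ be obtained from $S_0$ by dropping the single inequality $x^Ty^i\le1$.

The sets $S_i\setminus S_0$ are pairwise disjoint. Run the algorithm on $S_0$, and choose $i$ uniformly at random. With probability at least $3/4$, neither a query nor the output lies in $S_i\setminus S_0$. As in the proof of Theorem 4.1, some $x\in S_0$ must therefore attain the guaranteed ratio $\tau$ on some $S_i$.

On this $S_i$ we have $p(x)\le M$, $-M\le v_{\min}\le0$ and $v_{\max}\ge p(x^i)\ge t^d-M$. If $t^d\ge2M$, then

$$\tau\le\frac{2M}{t^d-M}\le4Mt^{-d}.$$

If $t^d<2M$, the bound $\tau\le4Mt^{-d}$ is trivial. $\square$

Let $\tau^*(N,n,d)$ be the supremum of the relative ratios attainable by randomized algorithms with $N$ queries, on bodies with $R/r\le2^n$.

**Corollary 5.6** *There are absolute constants $c>0$ and $\gamma\in\mathbb N$ such that, for $2\le d\le n$ and $n^{2\gamma}\le N\le e^n$,*

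$$\Big(\frac c{\theta(\lfloor n^{-\gamma}N\rfloor,n)}\Big)^d\le\tau^*(N,n,d)\le16(N+1)\Big(\frac3{\theta(n^\gamma N,n)}\Big)^d.$$

*Proof.* For the lower bound, put $m=\lfloor n^{-\gamma}N\rfloor$ and $t=2\theta(m,n)$. By the second part of Theorem 5.1, $M=M(n,t)$ satisfies $M\le mn^2\log_2(M+1)$. Since $m\le e^n$, this implies $M=O(mn^3)$. For sufficiently large $\gamma$, the algorithm of Theorem 5.5 uses at most $N$ queries.

For the upper bound, put $m=n^\gamma N$ and $t=\theta(m,n)/3\le\sqrt n$. We may assume $t>1$. Since $\theta(m,n)>2t$, the first part of Theorem 5.1 gives

$$m<1+2nM(n,t)\ln(4t+1).$$

For sufficiently large $\gamma$, this implies $M(n,t)\ge4(N+1)$. Now apply the second part of Theorem 5.5. $\square$

When $d\ge\ln N$, the factor $16(N+1)$ is at most $C^d$ for an absolute constant $C$. In that range, the best loss per degree, $(\tau^*)^{-1/d}$, equals $\theta(N,n)$ up to constant factors and a polynomial change in the budget.

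For fixed $d$ and the same range of $N$, Corollaries 5.2 and 5.6 and Theorem 4.1 give

$$c_d\Big(\frac{\ln N}{n\ln(2n/\ln N)}\Big)^{d/2}\le\tau^*(N,n,d)\le C_d\Big(\frac{\ln N}n\Big)^{d/2}.$$

We have not closed this logarithmic gap, nor the one in Corollary 5.2. By Theorem 5.1, the latter is the gap in the known rank bounds for perturbed identity matrices [1].
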